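# A Short Proof of SoftPull Convergence in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftPull is a personalized federated learning (FL) method in which the server moves each client's model part of the way toward the average. Xu et al. bound its average squared gradient for non-convex smooth losses. However, their proof treats local training and the server update in two stages, which must then be reconciled. In this work, we count the server update as an error in the last stochastic gradient of the round. One descent inequality then covers the whole run, without a bounded gradient assumption. We also show that, for a fixed interpolation coefficient $\lambda<1$, the final bound of the theorem follows from the chain rule alone. All constants are explicit, and an example shows that the resulting convergence error is attained.

## 1. Introduction

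Federated learning trains models on data that stay with their owners. FedAvg [7] alternates local training with averaging, but one averaged model may suit dissimilar clients poorly. In their FedSM framework for medical image segmentation, Xu et al. [9] keep one model per client and average these models only partially. They call this rule SoftPull, and their main theoretical result [9, Theorem 1] is a convergence bound for it.

Most of the work in their proof comes from a **two-stage descent argument**. One inequality handles the local steps and another handles the server update. The second produces a gradient at the end of local training, a point that does not occur in the quantity to be bounded. This gradient has to be moved back one step, using smoothness and bounded gradients, and then absorbed into the first inequality. To reach the final rate, the proof also uses a **history expansion** of the disagreement between clients in terms of all past gradients.

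We show that both can be dropped. Our contributions are the following.

- We prove the theorem with a single descent inequality. The second stage, the gradient shift and the absorption step disappear.
- We show that the final rate needs no estimate of client disagreement. To compare the theorem's two displayed bounds with each other, a scalar recursion suffices.
- We make the hidden constants explicit. The printed $\mathcal O(\cdot)$ notation suppresses a variance term and a dependence on $\lambda$, both present in the original proof. We show by examples that neither can be removed in general.

## 2. Related Works

To our knowledge, the only earlier proof of the theorem is [9, Appendix C]. Our tools are standard, and we describe their origins here.

**SoftPull.** We keep two ideas from [9]. One is to write the update as an interpolation with the mean of all models; our $1-\alpha$ is their $\lambda'$. The other is to pass from the local losses to the personalized objective by smoothness. We use none of their estimates.

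**Partial Averaging.** Steps toward an average also appear in elastic averaging [10] and in the method of Hanzely and Richtárik [5], while APFL [3] interpolates with a global model. Stacking the models and treating averaging as a linear map that contracts disagreement is usual in this area [5, 6, 8]. It is shown in [5] that, at the optimum of their penalized objective, the local gradients balance the pull and need not vanish. The same mechanism drives our example in Section 4.

**Inexact Gradients.** Telescoping a descent inequality is the standard analysis of non-convex SGD [4], and gradient methods with errors are classical [2]. The closest argument to ours is the biased descent lemma of Ajalloeian and Stich [1, Lemma 2]. Their bias is a function of the current point. Our error also depends on the current sample, so we prove the variant we need.

## 3. Methodology

This section sets up the problem, states explicit bounds, and derives the theorem of [9] from them.

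**Motivation.** The proof rests on two observations.

- The theorem never evaluates a gradient between the last local step and the server update, so the two can be treated as one step.
- The server update and the personalized objective are both described by one orthogonal projection.

### 3.1. New View: One Projection

There are $K\ge2$ clients with losses $f_k:\mathbb R^d\to\mathbb R$, and $\lambda\in[1/K,1]$. In round $r=0,\dots,R-1$, each client takes $M$ stochastic gradient steps and the server then applies SoftPull:

$$
w_k^{r,m+1}=w_k^{r,m}-\eta g_k^{r,m}\quad(0\le m<M),\qquad
w_k^{r+1,0}=\lambda w_k^{r,M}+\frac{1-\lambda}{K-1}\sum_{j\ne k}w_j^{r,M}. \tag{1}
$$

The personalized objective of [9] is

$$
F(w)=\sum_{k=1}^K f_k\Big(\frac1\lambda w_k-\frac{1-\lambda}{\lambda(K-1)}\sum_{j\ne k}w_j\Big). \tag{2}
$$

Here $w=(w_1,\dots,w_K)\in\mathbb R^{Kd}$, with the Euclidean norm. Let $\overline w$ be the mean of the $w_k$, and let $P$ be the orthogonal projection given by $(Pw)_k=w_k-\overline w$. Put

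$$
f(w)=\sum_{k=1}^K f_k(w_k),\qquad \alpha=\frac{K(1-\lambda)}{K-1}\in[0,1],\qquad A=I+\frac\alpha\lambda P,\qquad c=\|A\|=1+\frac\alpha\lambda .
$$

Since $w_k-\frac1{K-1}\sum_{j\ne k}w_j=\frac K{K-1}(Pw)_k$, the server update and the objective become

$$
w^{r+1,0}=w^{r,M}-\alpha Pw^{r,M},\qquad F(w)=f(Aw). \tag{3}
$$

We also have

$$
1-\lambda\le\alpha\le2(1-\lambda),\qquad 1/\lambda\le c\le2/\lambda. \tag{4}
$$

### 3.2. New Bounds: Explicit Constants

We work in the setting of the proof in [9]. All clients start at the same point, the losses are bounded below, and $0<\eta\le1/L$. Write $\Delta=(f(w^{0,0})-\inf f)/K$.

**Assumption 1.** (Lipschitz Smooth) Each $\nabla f_k$ is $L$-Lipschitz.

The version with squared norms printed in [9] is the same condition with the constant renamed.

**Assumption 2.** (Bounded Variance) Conditionally on the past, $g_k^{r,m}-\nabla f_k(w_k^{r,m})$ has mean zero and expected squared norm at most $\sigma^2$.

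**Assumption 3.** (Bounded Gradient) $\|\nabla f_k\|\le G$ everywhere, for each $k$.

The quantity to be bounded and the two measures of client disagreement are

$$
S=\frac1{KRM}\sum_{r,m}\mathbb E\|\nabla F(w^{r,m})\|^2,\quad
D_{\rm end}=\frac1{KR}\sum_{r}\mathbb E\|Pw^{r,M}\|^2,\quad
D_{\rm all}=\frac1{KRM}\sum_{r,m}\mathbb E\|Pw^{r,m}\|^2, \tag{5}
$$

where $0\le r<R$ and $0\le m<M$.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$
S\le4c^2\Big(\frac{\Delta}{\eta RM}+L\eta\sigma^2+\frac{\alpha^2D_{\rm end}}{\eta^2M}+\frac{L^2\alpha^2D_{\rm all}}{2\lambda^2}\Big). \tag{6}
$$

*If Assumption 3 also holds, then*

$$
S\le c^2G^2, \tag{7}
$$

$$
\alpha^2\max\{D_{\rm end},D_{\rm all}\}\le\theta\,(G^2+\sigma^2)\,\eta^2M^2,
\qquad\text{where }\ \theta=\frac1R\sum_{r=1}^{R}\big(1-(1-\alpha)^r\big)^2\le1. \tag{8}
$$

**Remark 1.1.** The counterpart of Eq. (6) in [9] needs Assumption 3 and has a further term of order $\eta^2L^2(G^2+\sigma^2)/(M\lambda^2)$. Both come from the gradient shift that we avoid.

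**Remark 1.2.** Eq. (7) holds for arbitrary iterates. Nevertheless, for fixed $\lambda<1$, it is the exact worst case for SoftPull as $\eta M\to0$ (Section 4).

Appendix A contains the complete proof.

### 3.3. All Together

In our notation, [9, Theorem 1] states that

$$
S=\mathcal O\Big(\frac1{\eta RM\lambda^2}+\frac{(1-\lambda)^2D_{\rm end}}{M\eta^2\lambda^2}+\frac{(1-\lambda)^2D_{\rm all}}{\lambda^4}\Big) \tag{9}
$$

$$
\phantom{S}=\mathcal O\Big(\frac1{\eta RM\lambda^2}+\frac{M(1-\lambda)^2}{\lambda^2}+\frac{M^2\eta^2(1-\lambda)^2}{\lambda^4}\Big). \tag{10}
$$

For $\eta$ of order $1/\sqrt{RM}$ and $M=\mathcal O(R^{1/3})$, it concludes that the rate is $\mathcal O(1/\sqrt{RM})$ with error $\mathcal O(M(1-\lambda)^2/\lambda^2)$. We now derive each claim, treating $L,\sigma,G,\Delta$ as constants.

**First Bound.** Substituting Eq. (4) into Eq. (6) gives Eq. (9) plus a variance term $\mathcal O(\eta/\lambda^2)$, with constants independent of $K$ and $\lambda$. The same term occurs in the last explicit inequality of [9, Appendix C]. For $\eta=\mathcal O(1/\sqrt{RM})$, it is absorbed by the first term of Eq. (9). Appendix B treats larger step sizes.

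**Second Bound.** By Eqs. (4) and (8), the last two terms of Eq. (9) are

$$
\mathcal O\Big(\frac{\theta M}{\lambda^2}+\frac{\theta M^2\eta^2}{\lambda^4}\Big).
$$

We have $\theta=0$ when $\lambda=1$, and $\theta\le1$ always. This gives Eq. (10), with a factor $(1-\lambda)^{-2}$ in the hidden constant when $\lambda<1$. The disagreement estimate in [9] leads to the same $\theta$, and Section 4 shows that no proof can avoid this factor.

**Rate.** If $\eta=\Theta(1/\sqrt{RM})$ and $M^3=\mathcal O(R)$, then $1/(\eta RM)$ and $M^2\eta^2=\Theta(M/R)$ are both $\mathcal O(1/\sqrt{RM})$. The remaining term of Eq. (10) is the stated error.

There is also a direct route to the rate, which does not use Eq. (8). For $\lambda=1$, take $\alpha=0$ in Eq. (6). For $\lambda<1$, Eq. (7) alone gives

$$
S\le\frac{4G^2}{\lambda^2}\le\frac{4G^2}{(1-\lambda)^2}\cdot\frac{M(1-\lambda)^2}{\lambda^2}.
$$

## 4. Example

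This section shows that the bounds are sharp. It is not needed for their proof.

Fix $\lambda<1$ and unit vectors $v_1,\dots,v_K\in\mathbb R^2$ with sum zero. Take $f_k(x)=1-\sin\langle v_k,x\rangle$, exact gradients, and starting point $0$. Then $L=G=\Delta=1$ and $\sigma=0$.

**Validate Remark 1.2.** The vector $v=(v_1,\dots,v_K)$ satisfies $Pv=v$ and $\nabla f(sv)=-(\cos s)\,v$. Hence every iterate has the form $sv$ with $s\in\mathbb R$, and Eq. (11) below gives $|s|\le\eta M/\alpha$. Since $Av=cv$, we have $\nabla F(sv)=-c\cos(cs)\,v$. Using $\cos^2y\ge1-y^2$ and $\|v\|^2=K$, we obtain

$$
c^2\Big(1-\frac{c^2\eta^2M^2}{\alpha^2}\Big)\le S\le c^2 .
$$

Thus $S\to c^2G^2$ whenever $\eta M\to0$. This includes the regime of Section 3.3 as $R\to\infty$.

**Validate the Dependence on $\lambda$.** Take $M=1$ and $\eta=R^{-1/2}$, and let $R\to\infty$. The expression inside Eq. (10) tends to $(1-\lambda)^2/\lambda^2$, while $S\to c^2\ge1/\lambda^2$. The hidden constant in Eq. (10) must therefore be at least $(1-\lambda)^{-2}$.

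## 5. Conclusion

We have proved the SoftPull convergence theorem from one descent inequality, one scalar recursion and the chain rule. The first bound holds without bounded gradients. For fixed $\lambda<1$, the convergence error need not grow with the number of local steps, and its exact worst-case value is $c^2G^2$.

## A. Proof of Theorem 1

### A.1. Disagreement

For a random vector $X$, use the norm $\|X\|_*=(\mathbb E\|X\|^2/K)^{1/2}$. Assumptions 2 and 3 give $\|g^{r,m}\|_*\le H:=\sqrt{G^2+\sigma^2}$. Let $d_r=\max_{0\le m\le M}\|Pw^{r,m}\|_*$ and $d_{-1}=0$.

Initially $Pw=0$. A local step increases $\|Pw\|_*$ by at most $\eta H$, and the server multiplies $Pw$ by $1-\alpha$. Therefore $d_r\le(1-\alpha)d_{r-1}+\eta MH$, and by induction

$$
\alpha d_r\le\big(1-(1-\alpha)^{r+1}\big)\,\eta MH. \tag{11}
$$

Squaring and averaging over $r$ proves Eq. (8).

### A.2. Local Objective

For $t=rM+m$ with $0\le m<M$, put

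$$
x_t=w^{r,m},\qquad a_t=\nabla f(x_t),\qquad \xi_t=g^{r,m}-a_t,\qquad
e_t=\begin{cases}\frac\alpha\eta Pw^{r,M},&m=M-1,\\[2pt]0,&m<M-1,\end{cases}
$$

and let $x_{RM}=w^{R,0}$. By Eq. (3), every step, including the last of a round, has the form

$$
x_{t+1}=x_t-\eta(a_t+z_t),\qquad z_t=\xi_t+e_t .
$$

Since $\nabla f$ is $L$-Lipschitz, $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$. With $q=L\eta\le1$, this gives

$$
\frac2\eta\big(f(x_{t+1})-f(x_t)\big)\le-(2-q)\|a_t\|^2-2(1-q)\langle a_t,z_t\rangle+q\|z_t\|^2 .
$$

Take expectations and use

$$
\mathbb E\langle a_t,\xi_t\rangle=0,\qquad -2\langle a_t,e_t\rangle\le\|a_t\|^2+\|e_t\|^2,\qquad \|z_t\|^2\le2\|\xi_t\|^2+2\|e_t\|^2 .
$$

None of these requires $e_t$ to be independent of $\xi_t$. We get

$$
\frac2\eta\,\mathbb E\big[f(x_{t+1})-f(x_t)\big]\le-\mathbb E\|a_t\|^2+2q\,\mathbb E\|\xi_t\|^2+(1+q)\,\mathbb E\|e_t\|^2 .
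$$

Let $N$ and $V$ be the averages over $t$ of $\mathbb E\|a_t\|^2/K$ and $\mathbb E\|\xi_t\|^2/K$, so that $V\le\sigma^2$. Summing over $t$ and dividing by $KRM$ yields

$$
N\le\frac{2\Delta}{\eta RM}+2L\eta V+\frac{2\alpha^2D_{\rm end}}{\eta^2M}. \tag{12}
$$

### A.3. Personalized Objective

Since $A$ is symmetric, the chain rule gives $\nabla F(w)=A\nabla f(Aw)$. Hence $\|\nabla F(w)\|\le c\,\|\nabla f(Aw)\|$. Under Assumption 3 this is at most $c\sqrt K\,G$, which proves Eq. (7).

Assumption 1 alone gives $\|\nabla f(Aw)\|\le\|\nabla f(w)\|+\frac{L\alpha}\lambda\|Pw\|$. Squaring and averaging over the iterates, we obtain

$$
S\le2c^2\Big(N+\frac{L^2\alpha^2}{\lambda^2}D_{\rm all}\Big). \tag{13}
$$

Substituting Eq. (12) proves Eq. (6). ∎

## B. Additional Results on the Variance Term

Section 3.3 absorbs the variance term using $\eta=\mathcal O(1/\sqrt{RM})$. One may also read Eq. (9) as a claim about every $\eta\le1/L$, which goes beyond what is proved in [9]. We show that this reading is true for fixed $\lambda<1$ when clients sample independently, and false for $\lambda=1$.

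**The Case $\lambda<1$.** Conditional independence across clients gives $\mathbb E\|P\xi_t\|^2=(1-\frac1K)\mathbb E\|\xi_t\|^2\ge\frac12\mathbb E\|\xi_t\|^2$. Expanding one local step therefore gives

$$
\mathbb E\|Pw^{r,m+1}\|^2\ge\mathbb E\|Pw^{r,m}\|^2-2\eta\,\mathbb E\langle Px_t,a_t\rangle+\frac{\eta^2}2\mathbb E\|\xi_t\|^2 .
$$

Sum over $r$ and $m$, and multiply by $4L/(\eta KRM)$. Using $L\le1/\eta$ and $8L\langle Px_t,a_t\rangle\le\frac12\|a_t\|^2+32L^2\|Px_t\|^2$, we find

$$
2L\eta V\le\frac{4D_{\rm end}}{\eta^2M}+\frac N2+32L^2D_{\rm all}.
$$

Together with Eq. (12) and $\alpha\le1$, this gives

$$
N\le\frac{4\Delta}{\eta RM}+\frac{12D_{\rm end}}{\eta^2M}+64L^2D_{\rm all}.
$$

Eq. (13) now gives Eq. (9) with no variance term and a constant depending on $\lambda$.

**The Case $\lambda=1$.** Take $d=1$, $f_k(x)=1-\sin x$, starting point $0$, independent uniform $\pm1$ gradient noise, and $\eta=\pi/4$. Given the past, each client's next iterate is $y\pm\pi/4$ with equal probabilities, for some $y$. Since $\cos^2(y+\pi/4)+\cos^2(y-\pi/4)=1$, we have $S\ge1/2$ for all $R$ and $M$. The expression inside Eq. (9) tends to zero as $R\to\infty$, so the variance term in Eq. (6) cannot be deleted.
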